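# When stochastic gradient descent beats batch gradient descent: separable data, schedules and a rigidity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regression, gradient noise can only raise the expected training loss. We ask whether convexity is the reason, and show that it is not. For logistic regression on separable data we compute the first term of the expected loss that depends on the batch size. Under a spectral condition on the data this term is negative. For every constant learning rate and every initial value, stochastic gradient descent then reaches a small expected loss in fewer iterations than batch gradient descent, and smaller batches save more. The eigenvalue threshold $1/2$ in the condition is sharp. For almost every separable data set, after a full-batch warm start, noise helps before an explicit fraction of the training time and hurts afterwards. Finally, if noise never helps on a convex objective with a nondegenerate minimum, then the objective splits into a sum over the eigenspaces of its Hessian at the minimum.

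**Keywords.** Stochastic gradient descent; batch size; logistic regression; learning rate schedules; error expansion; gradient flow.

## Introduction

Let $f=\frac1M\sum_{i=1}^Mf_i$ be an average of smooth losses on $\mathbb R^d$. Stochastic gradient descent (SGD) is the process

$$\chi_{k+1}=\chi_k-\eta_k\sum_{i=1}^M\omega_{k,i}\nabla f_i(\chi_k),\qquad\chi_0=x,\tag{0.1}$$

where $\eta_k>0$ is the learning rate and $\omega_{k,i}$ is the share of sample $i$ in the $k$th mini-batch. Batch gradient descent $\bar\chi$ has the same initial value and learning rates, with $\omega_{k,i}=1/M$. We are interested in the sign of

$$\Delta_n=\mathbb Ef(\chi_n)-f(\bar\chi_n).$$

Ankirchner and Perko [2] expand this difference in the manner of Talay and Tubaro [13], for learning rates $\eta_k=hu_{kh}$ with $h\downarrow0$. Let $\Phi_t$ be the gradient flow of $f$, and put $y_t=f\circ\Phi_t$ and $U_{s,t}=\int_s^tu$. Their Theorem 1.2, applied to both methods, gives

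$$\Delta_{T/h}=\frac h2\int_0^Tu_t^2\operatorname{tr}\big[\nabla^2y_{U_{t,T}}\,\mathcal C\big](\Phi_{U_{0,t}}x)\,dt+\mathcal O(h^2),\tag{0.2}$$

where $\mathcal C$ is the covariance of the stochastic gradient. Thus batch gradient descent is at least as good to first order if all $y_t$ are convex, and they verify this for linear regression. It is natural to ask how far the conclusion reaches. Does the exact gradient win on other convex problems, in particular in classification?

Our first main result shows that the opposite can hold for logistic regression on linearly separable data. Under a spectral condition, for any constant learning rate $h$ and batches of $B$ independent samples,

$$\Delta_n=-\frac{c}{2Bh}\,\frac{\log n}{n^2}+\mathcal O(n^{-2}),$$

with an explicit $c>0$. The theorem covers arbitrary bounded learning rates and varying batch sizes. Our second result needs no spectral condition and identifies the part of training in which noise helps. Our third result shows that the eigenvalue threshold in the first one is sharp. Our fourth result shows that the convexity criterion of [2] is rigid: if the Hessian at the minimum is positive definite with simple spectrum, the criterion can hold only for sums of functions of one variable.

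The logarithm has a simple origin. Fluctuations raise the loss at step $k$ by a relative amount of order $1/k$. On separable data, however, the speed in the maximum margin direction is asymptotically proportional to the loss, so every excess turns into progress. The present excess costs a bounded number of iterations, while the past ones gain an amount of order $\sum_{k\le n}1/k$. Since the loss is of order $1/n$, this is a second-order effect.

Soudry et al. [12] show that batch gradient descent on separable data has the form $\hat w\log n+\mathcal O(1)$, where $\hat w$ is the maximum margin vector. We use their decomposition and their idea of estimating the squared norm of the residual. Wu, Braverman and Lee [16] treat batch gradient descent with any constant learning rate.

The closest result for SGD is due to Nacson, Srebro and Soudry [9]. For small constant learning rates, and support vectors that span the data, they determine the iterates up to $o(1)$. At that precision the batch size is invisible. Their conclusion that full batches need the fewest iterations refers to learning rates proportional to the batch size, whereas we compare equal learning rates. The articles [15] and [7] give upper bounds on the loss for large or adaptive learning rates, and such bounds do not determine the sign of $\Delta_n$.

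For least squares the effect of noise is described precisely in [10], and [11] develops the expansions of [2] for linear regression. Late switches to large batches are derived in [14], where noise adds to the loss and small batches serve to save data. The separation of the two methods in [1] concerns generalization. The article [3] studies convexity of $y_t(x)$ in $t$, while we need convexity in $x$.

Finally, the threshold $1/2$ is familiar from stochastic approximation with steps $1/k$ (see [4], [5]). Our tail estimate is a drift argument in the style of Hajek [6], and the rigidity proof uses the principal Koopman eigenfunctions of a stable equilibrium (see [8]).

## 1 Main results

We write $z^{\otimes2}=zz^T$ for vectors and $t^A=e^{A\log t}$ for matrices. The weights $\omega_0,\omega_1,\dots$ are independent random probability vectors with

$$\mathbb E\omega_{k,i}=\frac1M,\qquad\operatorname{Cov}(\omega_{k,i},\omega_{k,j})=\beta_k\Big(\frac{1_{i=j}}M-\frac1{M^2}\Big),\qquad\beta_k\in[0,1].$$

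A batch of $B$ independent samples has $\beta_k=1/B$. A uniformly chosen subset of size $B$ has $\beta_k=\frac{M-B}{B(M-1)}$, and a full batch has $\beta_k=0$.

In the first three theorems $h>0$ is fixed and need not be small. The learning rates $\eta_k\in(0,h]$ are deterministic, and

$$\tau_k=1+\eta_0+\dots+\eta_{k-1}.$$

The losses are $f_i(x)=\log(1+e^{-a_i\cdot x})$, where $a_i$ is the $i$th feature vector multiplied by its label. We may suppose that the $a_i$ span $\mathbb R^d$.

If the data are separable, let $\hat w$ be the shortest vector with $a_i\cdot\hat w\ge1$ for all $i$. The set $S=\{i:a_i\cdot\hat w=1\}$ indexes the support vectors.

**Assumption (A1)** *The $a_i$ are separable and not all equal, and $\hat w$ is a linear combination of $(a_i)_{i\in S}$ with strictly positive coefficients.*

For $M\ge2$ this holds for almost every separable data set [12, Appendix B]. It makes $w\mapsto\frac1M\sum_{i\in S}e^{-a_i\cdot w}+\hat w\cdot w$ coercive on the span of the support vectors. Let $\tilde w$ be the minimizer on that span. Put $\alpha_i=e^{-a_i\cdot\tilde w}/M$ for $i\in S$ and $\alpha_i=0$ otherwise. Then $\hat w=\sum_i\alpha_ia_i$, so the $\alpha_i$ are dual variables of the margin problem. Define

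$$A=\sum_i\alpha_ia_i^{\otimes2},\qquad\Sigma=M\sum_i\alpha_i^2a_i^{\otimes2}-\hat w^{\otimes2}.$$

The matrix $\Sigma$ is the covariance of $M\alpha_Ia_I$ for a uniform index $I$. Its range lies in that of $A$, and it is nonzero because the $a_i$ are not all equal.

Let $\lambda$ be the smallest eigenvalue of $A$. Since $A\hat w=\hat w$, we have $\lambda\le1$. Let $\nu$ be the largest number in $(0,1]$ with $a_i\cdot\hat w\ge1+\nu$ for all $i\notin S$.

### An expansion of the gap

**Assumption (A2)** *We have $\lambda>\frac12$ and $\lambda+\nu>1$.*

**Theorem 1.1.** *Assume (A1) and (A2), and let $c=\operatorname{tr}[A(2A-I)^{-1}\Sigma]>0$. There is a constant $C$, depending only on the data, $h$ and $x$, such that*

$$\Big|2\tau_n^2\Delta_n+c\sum_{k<n}\frac{\beta_k\eta_k^2}{\tau_k}\Big|\le C$$

*for all $n$ and all sequences $(\eta_k)$ and $(\beta_k)$.*

**Remark 1.2.** Here are two classes of data satisfying (A2). We use that the nonzero eigenvalues of $A$ are those of $(a_i\cdot a_j\,\alpha_j)_{i,j\in S}$, a matrix with row sums $1$.

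(i) Suppose that the Gram matrix $G=(a_i\cdot a_j)$ satisfies $\sum_j|G_{ij}-1_{i=j}|\le\delta<\frac14$ for all $i$. The entries of $G^{-1}\mathbf 1$ are then at least $\frac{1-2\delta}{1-\delta}$. Hence they are the $\alpha_i$, all points are support vectors, $\nu=1$ and $\lambda\ge1-2\delta>\frac12$. This case occurs with high probability for independent $N(0,I/p)$ features in dimension $p\gg M^2\log M$, whatever the labels.

(ii) Suppose that (A1) holds, and that the support vectors span $\mathbb R^d$ and have pairwise nonpositive inner products. Gershgorin's theorem gives $\lambda=1$, so (A2) holds wherever the other points lie. ♢

### When noise helps

For $r\in(0,1]$ define

$$K(r)=\operatorname{tr}[A\Sigma]-2\int_r^1\operatorname{tr}[A^2t^{2A-2I}\Sigma]\,dt.$$

**Theorem 1.3.** *Assume (A1). Then $K$ is strictly increasing and has exactly one zero $r_*\in(0,1)$. For every $r_0\in(0,1)$ there are $C,\varepsilon>0$, depending only on the data, $h$, $x$ and $r_0$, such that*

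$$\Big|2\tau_n^2\Delta_n-\sum_{k<n}\frac{\beta_k\eta_k^2}{\tau_k}K\Big(\frac{\tau_k}{\tau_n}\Big)\Big|\le C\tau_n^{-\varepsilon}$$

*whenever $\beta_k=0$ for all $k$ with $\tau_k<r_0\tau_n$.*

### Sharpness of the threshold

**Theorem 1.4.** *Let the data be $(1,\sigma)$ and $(1,-\sigma)$ with $\sigma>0$, and let $\eta_k=h$ and $\beta_k=\beta>0$ be constant.*

*(i) If $\sigma^2>\frac12$, then for every $x$ we have $\Delta_n<0$ for all large $n$.*

*(ii) If $\sigma^2<\frac12$, then $\Lambda(x)=\lim_n\tau_n^{1+2\sigma^2}\Delta_n$ exists for every $x$, and $\Lambda$ takes both positive and negative values.*

We do not settle the case $\lambda=\frac12$, nor whether the condition $\lambda+\nu>1$ is necessary.

### A rigidity theorem

We now turn to general objectives and to the regime $h\downarrow0$ of [2].

**Assumption (A3)** *The function $f\in C^\infty(\mathbb R^d)$ is convex, and each of its derivatives of order at least two is bounded. Moreover, $f(0)=0$, $\nabla f(0)=0$, and $H=\nabla^2f(0)$ is positive definite.*

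Let the stochastic gradients be $\nabla f$ plus bounded, centered i.i.d. vectors with covariance $\mathcal C$. By [2, Theorem 1.2], formula (0.2) then holds along $T/h\in\mathbb N$ for every smooth $u:[0,T]\to(0,1]$ that is constant or strictly decreasing. We say that $f$ *favors full batches* if the integral in (0.2) is nonnegative for all such $u$ and all $x$, $T$ and $\mathcal C$.

**Theorem 1.5.** *Assume (A3).*

*(i) The function $f$ favors full batches if and only if $y_t$ is convex for all $t\ge0$.*

*(ii) In that case $f(x)=\sum_jf(\Pi_jx)$, where the $\Pi_j$ are the orthogonal projections onto the eigenspaces of $H$.*

*(iii) Suppose that $H$ has simple eigenvalues. Then $f$ favors full batches if and only if, in an orthonormal eigenbasis of $H$,*

$$f(x)=\sum_{j=1}^dg_j(x_j),\qquad g_j''(s)\le2g_j''(\theta s)\quad\text{for all }s\in\mathbb R,\ \theta\in[0,1].$$

### Consequences

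#### Small batches save iterations

**Corollary 1.6.** *Assume (A1) and (A2), and let $\eta_k=h$ and $\beta_k=\beta$. Then*

$$\Delta_n=-\frac{c\beta}{2h}\frac{\log n}{n^2}+\mathcal O(n^{-2}).$$

*Let $N_\beta(\epsilon)$ be the first $n$ with $\mathbb Ef(\chi_n)\le\epsilon$. For $\beta>0$,*

$$N_0(\epsilon)-N_\beta(\epsilon)\sim\frac{c\beta}{2|\hat w|^2}\log\frac1\epsilon\qquad\text{as }\epsilon\downarrow0.$$

*Proof.* The first claim follows from $\sum_{k<n}h^2/\tau_k=h\log n+\mathcal O(1)$. By (2.2), (2.3) and Lemma 2.2 below, $\tau_nf(\bar\chi_n)\to|\hat w|^2$ and $\tau_n\nabla f(\bar\chi_n)\to-\hat w$, while the Hessian near $\bar\chi_n$ tends to zero. Hence $f(\bar\chi_n)-f(\bar\chi_{n+1})\sim|\hat w|^2/(hn^2)$, and both hitting times are asymptotic to $|\hat w|^2/(h\epsilon)$. Dividing $-\Delta_n$ by this decrement gives the second claim. □

The leading term of the saving depends neither on $h$ nor on $x$. For $M$ orthonormal data points and single samples it is $\frac{M-1}2\log\frac1\epsilon$.

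#### The impact of schedules

Under (A1) and (A2), SGD eventually wins whenever $\sum_k\beta_k\eta_k^2/\tau_k=\infty$. It also wins for large $n$ if $\beta_k=\beta>0$ and $\eta_k=hu_{k/n}$ with $u:[0,1)\to(0,1]$ continuous, as in linear or cosine decay. Indeed, the sum in Theorem 1.1 is then asymptotic to $\beta hu_0\log n$.

For batch size schedules, the sum in Theorem 1.3 is a Riemann sum, which gives the following.

**Corollary 1.7.** *Assume (A1). Let $\eta_k=h$ and $\beta_k=\beta(k/n)$, where $\beta:[0,1]\to[0,1]$ is piecewise continuous and vanishes near $0$. Then*

$$\lim_{n\to\infty}2hn^2\Delta_n=\int_0^1\beta(r)K(r)\,\frac{dr}r.$$

After a given warm start of length $r_0n$, with $r_0<r_*$, the limit is minimized by using single samples up to step $r_*n$ and full batches afterwards. This schedule beats batch gradient descent on every data set satisfying (A1). If $r_0$ is small enough, so does keeping single samples until the end, because $\int_0^1K(r)\,dr/r=-\infty$. For orthogonal data $K(r)=(2r-1)\operatorname{tr}\Sigma$, so the switch occurs at half time.

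## 2 Moment estimates

In Sections 2 and 3 we assume (A1). Constants may depend on the data, $h$, $x$ and auxiliary parameters. They never depend on $k$, $n$, $(\eta_k)$ or $(\beta_k)$. "For large $\tau_k$" means that $\tau_k$ exceeds such a constant, and $\varepsilon>0$ may decrease from line to line.

We write $\mathbb E_k$ for the expectation given $\omega_0,\dots,\omega_{k-1}$, and $R=\max_i|a_i|$. Since $|\chi_k|\le|x|+R\tau_k$, the iterates are bounded while $\tau_k$ is bounded.

### 2.1 The rescaled process

Put

$$\gamma_k=\log\frac{\tau_{k+1}}{\tau_k},\qquad z_k=\hat w\log\tau_k+\tilde w,\qquad\rho_k=\chi_k-z_k,\qquad\bar\rho_k=\bar\chi_k-z_k.$$

Then $\gamma_k\le h/\tau_k$ and $\eta_k/\gamma_k\in[\tau_k,\tau_{k+1}]$. With

$$p_{k,i}(t)=\frac{\eta_k/\gamma_k}{1+e^{a_i\cdot z_k+t}},\qquad F_k(\rho)=\frac{\eta_k}{\gamma_k}f(z_k+\rho),$$

the recursion (0.1) becomes

$$\rho_{k+1}-\rho_k=\gamma_k\Big(\sum_i\omega_{k,i}\,p_{k,i}(a_i\cdot\rho_k)a_i-\hat w\Big)=\gamma_k\big(-\nabla F_k(\rho_k)-\hat w+\xi_k\big).\tag{2.1}$$

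Here $\mathbb E_k\xi_k=0$ and $\mathbb E_k\xi_k^{\otimes2}=\beta_k\Sigma_k(\rho_k)$, where $\Sigma_k(\rho)$ is the covariance of $p_{k,I}(a_I\cdot\rho)a_I$ for a uniform index $I$.

The number $e^{-a_i\cdot z_k}$ equals $M\alpha_i/\tau_k$ for $i\in S$, and is $\mathcal O(\tau_k^{-1-\nu})$ otherwise. Let $F(\rho)=\sum_i\alpha_ie^{-a_i\cdot\rho}$. On bounded sets, and with all derivatives,

$$p_{k,i}(t)=M\alpha_ie^{-t}+\mathcal O(\tau_k^{-\nu}),\qquad F_k=F+\mathcal O(\tau_k^{-\nu}),\qquad\tau_kf(z_k+\cdot)=F+\mathcal O(\tau_k^{-\nu}).\tag{2.2}$$

Since $a_i\cdot\hat w=1$ on $S$,

$$\hat w\cdot\nabla F=-F,\qquad F(0)=|\hat w|^2,\qquad\nabla F(0)=-\hat w,\qquad\nabla^2F(0)=A.\tag{2.3}$$

The next inequality holds for every realization of the batches. It is the reason why $h$ need not be small.

**Lemma 2.1.** *Let $\psi(t)=t\min(e^{-t},2)$. For large $\tau_k$, whatever the value of $\rho_k$,*

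$$|\rho_{k+1}|^2-|\rho_k|^2\le2\gamma_k\Big(\sum_iM\omega_{k,i}\alpha_i\psi(a_i\cdot\rho_k)-\hat w\cdot\rho_k+C\tau_k^{-\nu}\Big).\tag{2.4}$$

*The constants do not depend on $x$.*

*Proof.* Let $v=\sum_i\omega_{k,i}p_{k,i}(a_i\cdot\rho_k)a_i$. Since $v\cdot\hat w\ge0$, Jensen's inequality gives

$$|v-\hat w|^2\le R^2\sum_i\omega_{k,i}\,p_{k,i}(a_i\cdot\rho_k)^2+|\hat w|^2.$$

After expanding $|\rho_k+\gamma_k(v-\hat w)|^2$, it therefore suffices to show for $p=p_{k,i}$ and all $t\in\mathbb R$ that

$$p(t)\big(2t+R^2\gamma_kp(t)\big)\le2M\alpha_i\psi(t)+C\tau_k^{-\nu}.$$

Let $L=\max(hR^2,\log8)$. For $t\ge-L$ we have $|p(t)-M\alpha_ie^{-t}|\le C\tau_k^{-\nu}e^{-t}$. The claim follows there, because $|t|e^{-t}$ is bounded and $te^{-t}\le\psi(t)$.

For $t<-L$ we use $\gamma_kp\le h$, which gives $2t+R^2\gamma_kp(t)\le t$. Moreover, $p(t)\ge p(-L)\ge4M\alpha_i$ for large $\tau_k$. So the left-hand side is at most $4M\alpha_it=2M\alpha_i\psi(t)$. □

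The bracket in (2.4) has conditional mean $-\Psi(\rho_k)+C\tau_k^{-\nu}$, where

$$\Psi(\rho)=\sum_i\alpha_i\,(a_i\cdot\rho)\big(1-\min(e^{-a_i\cdot\rho},2)\big)\ge0.$$

Put $Y_k=(1+|\rho_k|^2)^{1/2}$, and let $\zeta_k$ be that bracket divided by $Y_k$. We have $Y_{k+1}-Y_k\le(Y_{k+1}^2-Y_k^2)/(2Y_k)$ and $|\psi(t)|\le2|t|$. Hence, for large $\tau_k$,

$$Y_{k+1}-Y_k\le\gamma_k\zeta_k,\qquad|\zeta_k|\le C.\tag{2.5}$$

In particular, $Y_k\le C(1+\log\tau_k)$ for every realization.

Let $\Pi$ be the orthogonal projection onto the span of the support vectors, and put $\delta_k=|\Pi\bar\rho_k|+\tau_k^{-\nu}$.

**Lemma 2.2.** *We have $\bar\rho_k=\mathcal O(1)$ and $\delta_k=\mathcal O(\tau_k^{-\varepsilon})$.*

*Proof.* For full batches, (2.4) gives $|\bar\rho_{k+1}|^2\le|\bar\rho_k|^2+C\gamma_k\tau_k^{-\nu}$. So $\bar\rho_k$ is bounded, by (6.1) in the Appendix. On a bounded set there is a $\kappa>0$ with

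$$\Pi\rho\cdot(\nabla F(\rho)+\hat w)=\sum_i\alpha_i(a_i\cdot\rho)(1-e^{-a_i\cdot\rho})\ge\kappa|\Pi\rho|^2.$$

Thus (2.1) and (2.2) give $|\Pi\bar\rho_{k+1}|^2\le(1-2\kappa\gamma_k)|\Pi\bar\rho_k|^2+C\gamma_k\tau_k^{-\nu}$. Now apply Lemma 6.1. □

**Lemma 2.3.** *Suppose that $\lambda>0$. For all $\delta,q>0$ we have $\mathbb P(|\rho_n|>\delta)=\mathcal O(\tau_n^{-q})$. If the recursion is instead started at an index $m_0$ with $\tau_{m_0}$ large and $|\rho_{m_0}|\le\delta/2$, then the bound holds uniformly in $m_0$ and $n\ge m_0$.*

*Proof.* The support vectors span $\mathbb R^d$, so $\Psi(\rho)/(1+|\rho|^2)^{1/2}$ is bounded away from zero for $|\rho|>\delta/2$. Hence there is a $\kappa>0$ such that $\mathbb E_k\zeta_k\le-2\kappa$ on $\{|\rho_k|>\delta/2\}$ for large $\tau_k$.

Fix $n$ with $\tau_n$ large, and put

$$\theta=\log^2\tau_n,\qquad W_k=\exp\big(\theta(Y_k-\sqrt{1+\delta^2/4})\big).$$

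Let $m$ be the first index with $\tau_m\ge C_1\theta$. Then $m\le n$, and $\theta\gamma_k\le h/C_1$ for $k\ge m$. If $C_1$ is large enough, (2.5) gives $\mathbb E_kW_{k+1}\le(1-\kappa\theta\gamma_k)W_k$ on $\{|\rho_k|>\delta/2\}$. On the complement, $W_k\le1$ and $W_{k+1}\le W_k+C\theta\gamma_k$. Therefore

$$\mathbb EW_{k+1}\le(1-\kappa\theta\gamma_k)\mathbb EW_k+C\theta\gamma_k,\qquad k\ge m,$$

and so $\mathbb EW_n\le C+(\tau_m/\tau_n)^{\kappa\theta}\,\mathbb EW_m$.

Since $Y_m\le C(1+\log\tau_m)$ and $\tau_m=\mathcal O(\log^2\tau_n)$, the last term is at most $1$ for large $\tau_n$. Markov's inequality yields $\mathbb P(|\rho_n|>\delta)\le Ce^{-\theta/C}$, which proves the first claim.

For the second claim replace $m$ by $\max(m,m_0)$. If $m_0\ge m$, then $W_{m_0}\le1$. Otherwise (2.5) gives the same bound on $Y_m$ as before. □

### 2.2 The distance between the two methods

We treat two cases together.

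* **Case I.** Assumption (A2) holds. Put $m=0$. Fix $\lambda'\in(\frac12,\lambda)$ with $\lambda'\ne\nu$ and $\lambda'+\nu>1$.
* **Case II.** We have $\beta_k=0$ whenever $\tau_k<r_0\tau_n$. Let $m$ be the first index with $\tau_m\ge r_0\tau_n$. Put $\lambda'=0$.

From now on $m\le k\le n$. The difference $D_k=\chi_k-\bar\chi_k$ satisfies $D_m=0$ and

$$D_{k+1}=D_k-\gamma_kg_k+\gamma_k\xi_k,\qquad g_k=\nabla F_k(\rho_k)-\nabla F_k(\bar\rho_k).\tag{2.6}$$

In Case II, Lemma 2.2 and (2.5) show that $\rho_k$ stays in a fixed ball, because $\sum_{m\le k<n}\gamma_k\le\log(1/r_0)$. By convexity, $\nabla^2F_k\ge\lambda'I$ there.

In Case I, choose a ball around $0$ on which $\nabla^2F_k\ge\lambda'I$ for large $\tau_k$. It contains $\bar\rho_k$ for large $\tau_k$. The quantities $D_k$, $g_k$, $\xi_k$, $\Sigma_k(\rho_k)$ and $f(\chi_k)$ are always bounded by a constant times a power of $\tau_k$. By Lemma 2.3, the event that $\rho_k$ lies outside the ball therefore contributes $\mathcal O(\tau_k^{-q})$ to their moments, for every $q$. To the increments of moments of $D_k$ it contributes $\mathcal O(\gamma_k\tau_k^{-q})$. We absorb these terms into the remainders below.

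**Lemma 2.4.** *In both cases $\mathbb E|D_k|^2=\mathcal O(\tau_k^{-1})$ and $\mathbb E|D_k|^4=\mathcal O(\tau_k^{-2})$.*

*Proof.* Inside the ball, $g_k$ and $\xi_k$ are bounded and $D_k\cdot g_k\ge\lambda'|D_k|^2$. For large $\tau_k$, expanding (2.6) gives

$$\begin{aligned}\mathbb E|D_{k+1}|^2&\le(1-2\lambda'\gamma_k)\mathbb E|D_k|^2+C\gamma_k\tau_k^{-1},\\ \mathbb E|D_{k+1}|^4&\le(1-4\lambda'\gamma_k)\mathbb E|D_k|^4+C\gamma_k\big(\tau_k^{-1}\mathbb E|D_k|^2+\tau_k^{-3}\big).\end{aligned}$$

In Case I apply Lemma 6.1 twice, using $2\lambda'>1$. In Case II sum from $m$, using (6.1) and $\tau_m\ge r_0\tau_k$. □

## 3 Proof of the expansions

Put $b_k=\mathbb ED_k$, $\mu_k=\hat w\cdot b_k$ and $Q_k=\mathbb ED_k^{\otimes2}$. The first identity in (2.3) yields a closed system for $\mu_k$ and $Q_k$.

**Lemma 3.1.** *In both cases,*

$$Q_{k+1}=Q_k-\gamma_k(AQ_k+Q_kA)+\beta_k\gamma_k^2\Sigma+\mathcal O(\gamma_k\tau_k^{-1-\varepsilon}),\tag{3.1}$$

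$$\mu_{k+1}=(1-\gamma_k)\mu_k+\tfrac12\gamma_k\operatorname{tr}[AQ_k]+\mathcal O(\gamma_k\tau_k^{-1-\varepsilon}),\tag{3.2}$$

$$\tau_n\Delta_n=-\mu_n+\tfrac12\operatorname{tr}[AQ_n]+\mathcal O(\tau_n^{-1-\varepsilon}).\tag{3.3}$$

*Proof.* The claims are immediate while $\tau_k$ is bounded. Since $F=F\circ\Pi$, (2.2) gives

$$\nabla^jF_k(\bar\rho_k)=\nabla^jF(0)+\mathcal O(\delta_k),\qquad\Sigma_k(\bar\rho_k)=\Sigma+\mathcal O(\delta_k).$$

Inside the ball we thus have $g_k=AD_k+\mathcal O(\delta_k|D_k|+|D_k|^2)$ and $\Sigma_k(\rho_k)=\Sigma+\mathcal O(\delta_k+|D_k|)$. Lemma 2.4 gives $\mathbb E|D_k|^3=\mathcal O(\tau_k^{-3/2})$. Taking second moments in (2.6) now proves (3.1).

Taylor expansions of second order around $\bar\rho_k$ give

$$b_{k+1}=b_k-\gamma_k\Big(Ab_k+\tfrac12\nabla^3F(0)[Q_k]+\mathcal O\big(\delta_k|b_k|+\tau_k^{-1-\varepsilon}\big)\Big),\tag{3.4}$$

$$\tau_n\Delta_n=-\hat w\cdot b_n+\tfrac12\operatorname{tr}[AQ_n]+\mathcal O\big(\delta_n|b_n|+\tau_n^{-1-\varepsilon}\big).$$

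Differentiating $\hat w\cdot\nabla F=-F$ twice shows that $\hat w\cdot\nabla^3F(0)[Q]=-\operatorname{tr}[AQ]$. As $A\hat w=\hat w$, both (3.2) and (3.3) follow once we know that

$$\delta_k|b_k|=\mathcal O(\tau_k^{-1-\varepsilon}).\tag{3.5}$$

In Case II, (3.4) gives $|b_{k+1}|\le(1+C\gamma_k)|b_k|+C\gamma_k/\tau_k$. Since $b_m=0$ and $\sum_{m\le k<n}\gamma_k$ is bounded, we get $b_k=\mathcal O(1/\tau_k)$. Lemma 2.2 then yields (3.5).

In Case I we have $\Pi=I$, so $\bar\rho_k\to0$. For large $\tau_k$ we also have $\|I-\gamma_kA\|=1-\lambda\gamma_k$. Hence (3.4) and (2.1) give

$$|b_{k+1}|\le(1-\lambda'\gamma_k)|b_k|+C\gamma_k\tau_k^{-1},\qquad|\bar\rho_{k+1}|\le(1-\lambda'\gamma_k)|\bar\rho_k|+C\gamma_k\tau_k^{-\nu}.$$

By Lemma 6.1, $\delta_k|b_k|=\mathcal O(\tau_k^{-\lambda'-\min(\lambda',\nu)})$. This is (3.5), by the choice of $\lambda'$. □

We solve this system by pairing it with its adjoint.

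**Lemma 3.2.** *In both cases, with $r_k=\tau_k/\tau_n$,*

$$2\tau_n^2\Delta_n=\sum_{m\le k<n}\frac{\beta_k\eta_k^2}{\tau_k}K(r_k)+\mathcal O(\tau_m^{-\varepsilon}).$$

*Proof.* Define

$$\Gamma(r)=r\Big(A-2A^2\int_r^1t^{2A-2I}\,dt\Big).$$

This matrix commutes with $A$. Checking on each eigenspace of $A$, we find

$$\Gamma(1)=A,\qquad r\Gamma'(r)=2A\Gamma(r)+rA,\qquad\operatorname{tr}[\Gamma(r)\Sigma]=rK(r).$$

Moreover, $\Gamma$, $r\Gamma'$ and $r^2\Gamma''$ are $\mathcal O(r)$. In Case I this holds on $(0,1]$ because $\lambda>\frac12$. In Case II we need it only on $[r_0,1]$, where it is clear.

Since $r_{k+1}=e^{\gamma_k}r_k$, we have

$$\Gamma(r_{k+1})=\Gamma(r_k)+\gamma_k\big(2A\Gamma(r_k)+r_kA\big)+\mathcal O(r_k\gamma_k^2).$$

By Lemma 2.4, $Q_k=\mathcal O(\tau_k^{-1})$ and $\mu_k=\mathcal O(\tau_k^{-1/2})$. So (3.1) and (3.2) give, up to errors $\mathcal O(r_k\gamma_k\tau_k^{-1-\varepsilon})$,

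$$\begin{aligned}\operatorname{tr}[\Gamma(r_{k+1})Q_{k+1}]-\operatorname{tr}[\Gamma(r_k)Q_k]&=\gamma_kr_k\operatorname{tr}[AQ_k]+\beta_k\gamma_k^2r_kK(r_k),\\2r_{k+1}\mu_{k+1}-2r_k\mu_k&=\gamma_kr_k\operatorname{tr}[AQ_k].\end{aligned}$$

Put $Z_k=\tau_n\big(\operatorname{tr}[\Gamma(r_k)Q_k]-2r_k\mu_k\big)$. Subtracting the two lines and using $\gamma_k^2\tau_k=\eta_k^2/\tau_k+\mathcal O(\gamma_k/\tau_k)$, we obtain

$$Z_{k+1}-Z_k=\frac{\beta_k\eta_k^2}{\tau_k}K(r_k)+\mathcal O(\gamma_k\tau_k^{-\varepsilon}).$$

Finally, $Z_m=0$, and $Z_n=2\tau_n^2\Delta_n+\mathcal O(\tau_n^{-\varepsilon})$ by (3.3). Sum over $k$ and use (6.1). □

*Proof of Theorem 1.1.* Since $\lambda>\frac12$, we have

$$K(r)=\operatorname{tr}\big[(A-2A^2(2A-I)^{-1})\Sigma\big]+\mathcal O(r^{2\lambda-1})=-c+\mathcal O(r^{2\lambda-1}).$$

Also $\eta_k^2/\tau_k=\mathcal O(\gamma_k)$, and $\sum_{k<n}\gamma_kr_k^{2\lambda-1}=\mathcal O(1)$ by (6.1). The theorem follows from Case I of Lemma 3.2. □

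*Proof of Theorem 1.3.* The estimate is Case II of Lemma 3.2. For the claim about $K$, let $(v_j)$ be an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_j$. Then

$$K(r)=\sum_j\lambda_j\,(v_j\cdot\Sigma v_j)\Big(1-2\lambda_j\int_r^1t^{2\lambda_j-2}\,dt\Big).$$

The coefficients $\lambda_j(v_j\cdot\Sigma v_j)$ are nonnegative and not all zero. For $\lambda_j>0$ the bracket is strictly increasing and equals $1$ at $r=1$. As $r\downarrow0$ it tends to $-1/(2\lambda_j-1)$ if $\lambda_j>\frac12$, and to $-\infty$ otherwise. □

## 4 Proof of the sharpness of the threshold

We prove Theorem 1.4. Here $\hat w=(1,0)$, $\tilde w=0$, $\alpha_1=\alpha_2=\frac12$, $\nu=1$ and $A=\operatorname{diag}(1,\sigma^2)$. Part (i) therefore follows from Corollary 1.6.

For part (ii) let $\lambda=\sigma^2<\frac12$. We write $\rho=(s,v)$ and $\rho_k=(s_k,v_k)$. Then $F(\rho)=e^{-s}\cosh\sigma v$, and $\Sigma_k(\rho)$ converges to

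$$\Sigma_\infty(\rho)=e^{-2s}(-\sinh\sigma v,\ \sigma\cosh\sigma v)^{\otimes2}.$$

Let $P(\rho)=e^{2\lambda s}\sinh^2\sigma v$. Differentiation gives

$$(\nabla F+\hat w)\cdot\nabla P=2\lambda P,\qquad J:=\tfrac12\operatorname{tr}[\Sigma_\infty\nabla^2P]=\lambda^2e^{(2\lambda-2)s}(1-\sinh^2\sigma v).\tag{4.1}$$

All functions in this section grow at most exponentially, and $|\rho_k|\le C(1+\log\tau_k)$. As in Section 2.2, Lemma 2.3 lets us estimate expectations as if $\rho_k$ stayed in a fixed ball.

**Lemma 4.1.** *For every $\beta\ge0$ the limit $L_\beta=\lim_n\tau_n^{2\lambda}\mathbb EP(\rho_n)$ exists, and*

$$\tau_n\mathbb Ef(\chi_n)=1-\frac{\lambda L_\beta}{1-2\lambda}\tau_n^{-2\lambda}+o(\tau_n^{-2\lambda}).$$

*Proof.* The increment

$$\rho_{k+1}-\rho_k=h\sum_i\frac{\omega_{k,i}\,a_i}{1+\tau_ke^{a_i\cdot\rho_k}}-\hat w\log\Big(1+\frac h{\tau_k}\Big)$$

is a smooth function of $1/\tau_k$ and $\rho_k$. Expand $\mathbb E_k[(1+h/\tau_k)^{2\lambda}P(\rho_{k+1})]$ in $1/\tau_k$. The linear term vanishes by (4.1), so

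$$\tau_{k+1}^{2\lambda}\mathbb EP(\rho_{k+1})-\tau_k^{2\lambda}\mathbb EP(\rho_k)=\tau_k^{2\lambda-2}\Big(\mathbb EJ_0(\rho_k)+\beta h^2\,\mathbb EJ(\rho_k)+\mathcal O(\tau_k^{-1})\Big).\tag{4.2}$$

Here $J_0$ is a finite linear combination of exponentials that does not depend on $\beta$. The right-hand side is summable because $2\lambda<1$. Hence $L_\beta$ exists.

Fix $\lambda'\in(\frac23\lambda,\lambda)$. Near $0$ we have $\rho\cdot(\nabla F_k(\rho)+\hat w)\ge\lambda'|\rho|^2-C/\tau_k$. So the two inequalities in the proof of Lemma 2.4 hold with $\rho_k$ in place of $D_k$. Lemma 6.1 gives $\mathbb E|\rho_k|^2=\mathcal O(\tau_k^{-2\lambda'})$, and then $\mathbb E|\rho_k|^4=\mathcal O(\tau_k^{-4\lambda'})$. Thus $\mathbb E|\rho_k|^3=\mathcal O(\tau_k^{-3\lambda'})$.

Put $V(\rho)=F(\rho)+s-1$, so that $V=\frac12s^2+\frac12P+\mathcal O(|\rho|^3)$. The first coordinate of the drift in (2.1) is $-s_k+V(\rho_k)+\mathcal O(1/\tau_k)$. Therefore

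$$\mathbb Es_{k+1}^2\le(1-2\gamma_k)\mathbb Es_k^2+C\gamma_k\tau_k^{-\min(3\lambda',1)}.$$

It follows that $\mathbb Es_k^2=o(\tau_k^{-2\lambda})$, and so $\mathbb EV(\rho_k)=(\frac12L_\beta+o(1))\tau_k^{-2\lambda}$.

The same drift gives $\tau_{k+1}\mathbb Es_{k+1}-\tau_k\mathbb Es_k=h\,\mathbb EV(\rho_k)+\mathcal O(1/\tau_k)$. Summing,

$$\mathbb Es_n=\Big(\frac{L_\beta}{2(1-2\lambda)}+o(1)\Big)\tau_n^{-2\lambda}.$$

It remains to insert both expansions into $\tau_n\mathbb Ef(\chi_n)=1-\mathbb Es_n+\mathbb EV(\rho_n)+\mathcal O(1/\tau_n)$. □

*Proof of Theorem 1.4 (ii).* By Lemma 4.1, the limit exists and

$$\Lambda(x)=-\frac{\lambda}{1-2\lambda}(L_\beta-L_0).$$

Fix $v_0\in\mathbb R$ and take $x=z_m+(0,v_0)$ with $m$ large. We label the iterates so that they start at index $m$. This does not change $\Lambda$, since $\tau_{n+m}/\tau_n\to1$. Now $\rho_m=\bar\rho_m=(0,v_0)$, and (4.2) gives

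$$L_\beta-L_0=\sum_{k\ge m}\tau_k^{2\lambda-2}\Big(\mathbb EJ_0(\rho_k)-J_0(\bar\rho_k)+\beta h^2\,\mathbb EJ(\rho_k)+\mathcal O(\tau_k^{-1})\Big).$$

By the second part of Lemma 2.3, the remainder is uniform in $m$, and the bracket is bounded uniformly in $k\ge m$.

Let $\rho(\cdot)$ solve $\rho'=-\nabla F(\rho)-\hat w$ with $\rho(0)=(0,v_0)$. While $\tau_k/\tau_m$ stays bounded, the paths stay bounded by (2.5). In that range the steps $\gamma_k$ and the variance of the martingale $\sum\gamma_k\xi_k$ are $\mathcal O(1/\tau_m)$. By the inequalities of Doob and Gronwall, the distances of $\rho_k$ and $\bar\rho_k$ from $\rho(\log(\tau_k/\tau_m))$ tend to zero in probability as $m\to\infty$, uniformly in that range. Dominated convergence yields

$$\lim_{m\to\infty}\tau_m^{1-2\lambda}(L_\beta-L_0)=\beta h\int_1^\infty t^{2\lambda-2}J(\rho(\log t))\,dt=\beta h\int_1^\infty J(X_t)\,dt,$$

where $X_t=\rho(\log t)+\hat w\log t$.

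The curve $X$ solves $X'=-\nabla F(X)$, and $P$ is constant along it by (4.1). Put $\kappa=\sinh^2\sigma v_0$. The coordinates $(s,v)$ of $X$ then satisfy $\sinh^2\sigma v=\kappa e^{-2\lambda s}$ and $ds=e^{-s}\cosh\sigma v\,dt$. Therefore

$$\int_1^\infty J(X_t)\,dt=\lambda^2\int_0^\infty e^{-(1-2\lambda)s}\,\frac{1-\kappa e^{-2\lambda s}}{\sqrt{1+\kappa e^{-2\lambda s}}}\,ds.$$

This is positive for $\kappa=0$ and tends to $-\infty$ as $\kappa\to\infty$. Hence, for large $m$, we have $\Lambda(x)<0$ if $v_0=0$, and $\Lambda(x)>0$ if $v_0$ was chosen large. □

## 5 Proof of the rigidity theorem

In this section we assume (A3). Let $\ell$ be the smallest eigenvalue of $H$, let $E$ be its eigenspace, and let $\Pi_E$ be the orthogonal projection onto $E$.

**Lemma 5.1.** *The limit $\varphi(x)=\lim_{t\to\infty}e^{\ell t}\Phi_t(x)$ exists and defines a $C^1$ submersion $\varphi:\mathbb R^d\to E$. It satisfies $\varphi(0)=0$, $D\varphi(0)=\Pi_E$ and $\varphi\circ\Phi_t=e^{-\ell t}\varphi$.*

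*Proof.* All bounds are locally uniform in $x$. Since $f$ is convex and $H$ is positive definite, $\Phi_t(x)\to0$ exponentially fast. Thus $\|\nabla^2f(\Phi_tx)-H\|$ is integrable in $t$. Gronwall's inequality gives $\|D\Phi_t\|\le Ce^{-\ell t}$, and hence $|\Phi_t|\le Ce^{-\ell t}$.

Put $N(x)=\nabla f(x)-Hx=\mathcal O(|x|^2)$. By variation of constants,

$$e^{\ell t}\Phi_t(x)=e^{-(H-\ell I)t}x-\int_0^te^{-(H-\ell I)(t-s)}e^{\ell s}N(\Phi_sx)\,ds.$$

This converges to

$$\varphi(x)=\Pi_Ex-\int_0^\infty e^{\ell s}\,\Pi_EN(\Phi_sx)\,ds.$$

The integrand and its derivative in $x$ are $\mathcal O(e^{-\ell s})$. So $\varphi\in C^1$ and $D\varphi(0)=\Pi_E$.

The functional equation follows from the definition. It gives $D\varphi(x)=e^{\ell t}D\varphi(\Phi_tx)D\Phi_t(x)$, and for large $t$ the right-hand side maps onto $E$. □

*Proof of Theorem 1.5.* (i) If all $y_t$ are convex, the integrand in (0.2) is nonnegative. This is the observation made in [2].

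Conversely, fix $x,v\in\mathbb R^d$ and $t>0$, and take $\mathcal C=v^{\otimes2}$. For small $\epsilon>0$ let $T=\epsilon+t/\epsilon^2$. Let $u$ equal $1$ on $[0,\epsilon]$ and $\epsilon^2$ on $(\epsilon,T]$. This function is an almost everywhere limit of admissible schedules, so its integral in (0.2) is nonnegative.

The first interval contributes $\epsilon\,v\cdot\nabla^2y_t(x)v+o(\epsilon)$, and the second contributes $\mathcal O(\epsilon^2)$. Letting $\epsilon\downarrow0$ shows that $\nabla^2y_t(x)$ is positive semidefinite.

(ii) The $C^1$ function

$$Y=\lim_{t\to\infty}e^{2\ell t}y_t=\frac\ell2|\varphi|^2$$

is convex, being a limit of convex functions. Its zero set $Z$ is therefore closed and convex. For $z\in Z$ the map $\varphi$ vanishes on the segment $[0,z]$, so $\Pi_Ez=D\varphi(0)z=0$. Thus $Z\subseteq E^\perp$.

By Lemma 5.1, $Z$ is a submanifold without boundary of the same dimension as $E^\perp$. So it is open as well as closed in $E^\perp$, and $Z=E^\perp$.

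For $w\in E^\perp$ and $\theta\in(0,1)$, convexity gives

$$Y(x+w)\le(1-\theta)Y\Big(\frac x{1-\theta}\Big)+\theta Y\Big(\frac w\theta\Big)=(1-\theta)Y\Big(\frac x{1-\theta}\Big).$$

Letting $\theta\downarrow0$ gives $Y(x+w)\le Y(x)$, and equality follows by symmetry. Hence $Y=Y\circ\Pi_E$, and $\nabla Y(x)=\nabla Y(\Pi_Ex)\in E$.

Differentiating $Y\circ\Phi_t=e^{-2\ell t}Y$ at $t=0$ gives $\nabla Y\cdot\nabla f=2\ell Y$. Fix $w\in E^\perp$ and put $g(v)=f(v+w)-f(v)$ for $v\in E$. Subtracting the last identity at $v$ from the one at $v+w$, we get

$$\nabla Y\cdot\nabla g=0\quad\text{on }E.$$

So $g$ is constant along every solution of $v'=-\nabla Y(v)$ in $E$. Such solutions exist from every point by Peano's theorem. They are global and converge to $0$, because convexity gives $(|v|^2)'\le-2Y(v)$ and $Y>0$ on $E\setminus\{0\}$. Therefore $g(v)=g(0)$, that is,

$$f(v+w)=f(v)+f(w),\qquad v\in E,\ w\in E^\perp.$$

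The gradient flow now preserves $E^\perp$. So the restriction of $f$ to $E^\perp$ satisfies (A3), and its functions $y_t$ are convex. Induction on the number of distinct eigenvalues proves (ii).

(iii) By (i) and (ii) it suffices to treat $d=1$. For $s\ne0$ we have $\Phi_t'(s)=f'(\Phi_ts)/f'(s)$. Hence $y_t'(s)=f'(\Phi_ts)^2/f'(s)$, and

$$y_t''(s)=\Phi_t'(s)^2\big(2f''(\Phi_ts)-f''(s)\big).$$

As $t$ runs through $[0,\infty)$, the point $\Phi_ts$ runs through all $\theta s$ with $\theta\in(0,1]$. The claim follows by continuity. □

**Remark 5.2.** No further splitting holds inside a multiple eigenspace. Let $f(x)=g(|x|)$, where $g$ is smooth and even with $g(0)=0$ and $1\le g''\le2$, and where $g''$ is constant near $0$ and near infinity. By the last computation, $y_t$ is a convex increasing function of $|x|$. So $f$ favors full batches. ♢

## 6 Appendix

We record a variant of Chung's lemma [4] whose constants are uniform in the learning rates. Since $\gamma_k=\int_{\tau_k}^{\tau_{k+1}}dt/t$ and $\tau_{k+1}\le(1+h)\tau_k$, we have for every $p\in\mathbb R$

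$$\sum_{m\le k<n}\gamma_k\tau_k^p\le(1+h)^{|p|}\int_{\tau_m}^{\tau_n}t^{p-1}\,dt.\tag{6.1}$$

**Lemma 6.1.** *Let $a,b>0$ with $a\ne b$. Let $x_k\ge0$ be bounded while $\tau_k$ is bounded, and suppose that*

$$x_{k+1}\le(1-a\gamma_k)x_k+C\gamma_k\tau_k^{-b}$$

*for large $\tau_k$. Then $x_k=\mathcal O(\tau_k^{-\min(a,b)})$.*

*Proof.* From $1-a\gamma_k\le(\tau_k/\tau_{k+1})^a$ we get $\tau_{k+1}^ax_{k+1}\le\tau_k^ax_k+C'\gamma_k\tau_k^{a-b}$. Sum this inequality using (6.1). □
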